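\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\bbR}{\mathbb R}
\newcommand{\bbP}{\mathbb P}
\newcommand{\bbE}{\mathbb E}
\newcommand{\bbQ}{\mathbb Q}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{A sharp threshold for the exact recovery of the multiplicities of a bimodal Hurst distribution in high dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider $n$ observations of an unknown invertible mixture of $p$ independent fractional Brownian motions with two distinct Hurst exponents. The number of components with the smaller exponent is the fractional cointegration rank. We determine when this number can be found exactly if it grows in proportion to $p$ and $n$. There is an explicit critical ratio $c_*\in(0,1)$, given by the Gram matrix of two Wiener filters. If $p/n\to c<c_*$, clustering the generalized eigenvalues of two prewhitened wavelet random matrices gives the correct count with probability tending to one. Neither the exponents nor the mixing matrix need be known. If $c>c_*$, suitably mixed systems with neighboring counts are contiguous, so no procedure is consistent, even when it is given the exponents. The impossibility proof rests on a coupling of Dyson Brownian motions. It also yields a statistical converse to the exact separation theorem of Bai and Silverstein.
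\end{abstract}

\section{Introduction}

A \textit{Hurst mode} of a multivariate self-similar system is a scaling exponent shared by a group of its latent components. The size of the group is the \textit{multiplicity} of the mode. A \textit{wavelet random matrix} is a Gram matrix of wavelet coefficients of the measurements. A random matrix displays \textit{exact separation} when its spectrum breaks into clusters whose sizes reproduce such multiplicities without error. In that case the multiplicities can be read off a histogram. We ask whether they can still be found, by any means, once the clusters have merged.

In this paper, we settle the question for two modes. The measurements are
\begin{equation}\label{e:model}
Y(t)=\mathbf P X(t)\in\bbR^p,\qquad t=1,\dots,n,
\end{equation}
where $\mathbf P$ is an arbitrary invertible matrix. The coordinates of $X$ are independent fractional Brownian motions (fBms), $p_1$ of them with exponent $H_1$ and $p_2=p-p_1$ with exponent $H_2>H_1$. We let $p/n\to c$ and $p_l/p\to\pi_l$. Write $f_H$ for the spectral density of the increments of fBm, and define
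\begin{equation}\label{e:cstar}
c_*=\max_{u>0}\ \lambda_{\min}\bigg(\Big[\frac{1}{\sqrt{\pi_k\pi_l}}\int_{-\pi}^{\pi}\phi_k\phi_l\,\frac{d\lambda}{2\pi}\Big]_{k,l=1,2}\bigg),
\qquad \phi_1=\frac{uf_{H_1}}{uf_{H_1}+f_{H_2}},\quad \phi_2=1-\phi_1 .
\end{equation}
Our main result (Theorem \ref{t:main}) states that $p_1$ can be recovered exactly when $c<c_*$ and cannot when $c>c_*$. The first assertion is achieved by a wavelet eigenvalue clustering algorithm. The second applies to every measurable function of the whole sample.

\medskip

The result draws on, and contributes to, two areas: $(i)$ the identification of fractal and cointegrated systems; $(ii)$ the statistical theory of large random matrices.

In regard to $(i)$, the model \eqref{e:model} was studied in fixed dimension by Abry, Didier and Li (2019). Abry, Didier, Orejola and Wendt (2024, 2025) let the dimension grow, and their 2025 paper is our starting point. It estimates a Hurst distribution with any finite number of modes by clustering wavelet log-eigenvalues, and its proofs show that the cluster sizes eventually equal the multiplicities. Its assumptions force $p=o(n^{1/3})$ and restrict the singular values of $\mathbf P$. The authors observe that nearby modes merge in the histogram, and they raise the problem of resolving them. Formula \eqref{e:cstar} gives the limit to exact resolution.

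In \eqref{e:model}, the linear combinations with exponent $H_1$ form a space of dimension $p_1$, so $p_1$ is a \textit{fractional cointegration rank}. Its determination for fixed $p$ is treated by Robinson and Yajima (2002) and Chen and Hurvich (2006). For integer orders of integration, Zhang, Robinson and Yao (2019) allow $p$ to grow slowly. Onatski and Wang (2018) and Bykhovskaya and Gorin (2022) take $p$ proportional to $n$, with ranks that are small relative to $p$. The latter argue by counting parameters that, for a rank proportional to $p$, consistent estimation of the cointegrating relations is unlikely. We show that the rank itself can be found exactly, up to a sharp boundary. Methods based on limiting spectra, such as that of Namdari, Aue and Paul (2025) for linear processes, estimate proportions rather than exact counts.

In regard to $(ii)$, Bai and Silverstein (1999) proved exact separation for sample covariance matrices; see Alt et al.\ (2020) for correlated Wigner-type matrices. These results say that a spectral gap suffices for counting. The converse results known to us concern a bounded number of spikes in isotropic noise (Onatski, Moreira and Hallin 2013; Banerjee and Ma 2018). For general population spectra, Dobriban (2017) optimizes over linear spectral statistics. In our problem both hypotheses contain a signal whose rank is proportional to $p$. The likelihood ratio is then a quotient of two spherical integrals with logarithms of order $p^2$, while contiguity depends on terms of order one.

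We do not evaluate these integrals. A minimax argument selects a distribution for $\mathbf P$ under which the spectrum of a single matrix is sufficient. We then reveal a little extra information, designed so that the sufficient matrix acquires an independent Gaussian component. Its eigenvalues become the endpoint of a Dyson Brownian motion, and changing a multiplicity by one perturbs the initial condition by a bounded amount in $\ell^1$. Unless a spectral gap traps this perturbation, the dynamics spread it over order $p$ eigenvalues, where the noise hides it.

Several ingredients have earlier sources. The coupling of Dyson Brownian motions is that of Bourgade et al.\ (2016), and Nash-type estimates for the resulting equation appear in Erd\H os and Yau (2015). Both were developed to prove universality. Small side channels are common in Bayesian matrix estimation (e.g., Lelarge and Miolane 2019). Our sufficient matrix is a real, signed version of the ensemble of Borodin and P\'ech\'e (2008). To count eigenvalues we combine a Fock space factorization in the style of Lehner (1999) with results of Bandeira, Boedihardjo and van Handel (2023).

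Section \ref{s:prelim} contains the notation and assumptions. Section \ref{s:main} presents the algorithm and the theorems. Section \ref{s:app} gives two applications, and Section \ref{s:concl} lists open problems. The theorems are proved in the Appendix.

\section{Preliminaries and assumptions}\label{s:prelim}

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\langle g\rangle=(2\pi)^{-1}\int_{-\pi}^{\pi}g(\lambda)d\lambda$. The abbreviation w.h.p.\ means with probability tending to one. A $p\times p$ GOE matrix is symmetric, with independent centered Gaussian entries of variance $1/p$ above the diagonal and $2/p$ on it.

Two sequences of laws are \textit{mutually contiguous} if the same sequences of events have vanishing probability under both. This property is preserved by taking products and by applying a common Markov kernel. It holds as soon as every subsequence has a further subsequence along which it holds.

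\subsection{Measurements and assumptions}

The first $n$ increments of a standard fBm with exponent $h\in(0,1)$ have the Toeplitz covariance matrix $\Gamma_h=[\langle f_he^{i(t-t')\lambda}\rangle]_{t,t'\le n}$, where
\begin{equation}\label{e:fH}
f_h(\lambda)=2\sin(\pi h)\,\Gamma(2h+1)\,(1-\cos\lambda)\sum_{k\in\mathbb Z}|\lambda+2\pi k|^{-2h-1}.
\end{equation}

\noindent{\sc Assumption $(A1)$}: The exponents $0<H_1<H_2<1$ are fixed. The coordinates of $X$ are independent standard fBms. The first $p_1$ have exponent $H_1$ and the remaining $p_2$ have exponent $H_2$.

\medskip
\noindent{\sc Assumption $(A2)$}: The measurements are given by \eqref{e:model} with $\mathbf P\in GL(p,\bbR)$.

\medskip
\noindent{\sc Assumption $(A3)$}: As $n\to\infty$, $p/n\to c\in(0,\infty)$ and $p_l/p\to\pi_l>0$ for $l=1,2$.

\medskip
We write $\bbP_{p_1,p_2,\mathbf P}$ for the law of the data. Under $(A1)$ the multiplicities are parameters. If the exponents are sampled from a bimodal Hurst distribution, this amounts to conditioning on the sample. Assumption $(A2)$ leaves the amplitudes of the latent components unknown, since they can be absorbed into $\mathbf P$.

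\subsection{Prewhitened wavelet random matrices}

Fix $J\ge4$ and put $L=2^J$. A discrete Haar wavelet at octave $j$ equals $2^{-j/2}$ on the first half of a dyadic block of length $2^j$, $-2^{-j/2}$ on the second half, and zero elsewhere. Let $\Psi$ be the $n\times N$ matrix whose columns are the wavelets at octaves $1,\dots,J$ supported in $\{1,\dots,L\lfloor n/L\rfloor\}$. Thus $\Psi^\top\Psi=I$ and $N=(L-1)\lfloor n/L\rfloor$. With $Y(0)=0$, let $\Delta Y$ be the $p\times n$ matrix of increments. Set
\begin{equation}\label{e:W}
\mathcal D=\Delta Y\,\Psi,\qquad \Lambda_h=\Psi^\top\Gamma_h\Psi,\qquad \mathcal W_h=p^{-1}\mathcal D\Lambda_h^{-1}\mathcal D^\top .
\end{equation}
The matrix $\mathcal W_h$ pools $J$ octaves after whitening them as if every exponent were $h$.

\subsection{Wiener filters and the critical ratio}

For $u,w>0$, let $\phi(u,w)=(\phi_1,\phi_2)^\top=(u,w)^\top/(u+w)$. Inside $\langle\cdot\rangle$ we always take $w=f_{H_2}/f_{H_1}$, which is not constant. The matrix in \eqref{e:cstar} is then a rescaling of $\mathbf G(u)=\langle\phi\phi^\top\rangle$. This matrix is positive definite, has trace less than one, and has a vanishing diagonal entry as $u\to0$ or $u\to\infty$. Hence the maximum in \eqref{e:cstar} is attained, $0<c_*<1$, and
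\begin{equation}\label{e:gram}
c<c_*\quad\Longleftrightarrow\quad \mathbf G(u)\succ c\,\diag(\pi_1,\pi_2)\ \text{ for some }u>0 .
\end{equation}
Since $\mathbf G_{12}>0$, the bottom eigenvector in \eqref{e:cstar} has entries of opposite signs. Therefore
\begin{equation}\label{e:C}
c_*=\max_{u>0}\min_{z\in[0,\infty]}\mathcal C(u,z),\qquad \mathcal C(u,z)=\frac{\langle(z\phi_1-u\phi_2)^2\rangle}{\pi_1z^2+\pi_2u^2},
\end{equation}
where $\mathcal C(u,\infty)$ is defined by continuity.

\section{Main results}\label{s:main}

We call the following algorithm \textbf{WPC} (\textbf{W}avelet \textbf{P}encil \textbf{C}lustering). Its only hyperparameter is $J$.

\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
\begin{center}pseudocode for \textbf{WPC}\end{center}
\textbf{Input}: $J\ge4$ and $\mathcal D$ as in \eqref{e:W}.

\medskip
\textbf{Step 1}: Let $\Pi$ be the orthogonal projector onto $\ker\mathcal D\subseteq\bbR^N$. Minimize $\|\Pi-(I+S)^{-1}\|_F$ over $S=a_1\Lambda_{h_1}+a_2\Lambda_{h_2}$, subject to $a_l\ge0$, $1/J\le h_1\le h_2\le1-1/J$ and $\tr(I+S)^{-1}\ge(N-p)/2$. Denote a minimizer by $\widehat a_l,\widehat H_l,\widehat S$, and put $\widehat\pi_l=p^{-1}\widehat a_l\tr\big(\Lambda_{\widehat H_l}(I+\widehat S)^{-1}\big)$.

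\medskip
\textbf{Step 2}: Let $\widehat w_1,\dots,\widehat w_N$ be the eigenvalues of $\Lambda_{\widehat H_1}^{-1}\Lambda_{\widehat H_2}$. Let $\widehat u$ maximize the smallest eigenvalue of
\[
p^{-1}\textstyle\sum_t\phi(u,\widehat w_t)\phi(u,\widehat w_t)^\top-\diag(\widehat\pi_1,\widehat\pi_2).
\]
If that eigenvalue is never positive, stop. Otherwise, set
\[
\widehat z=\widehat u\ \frac{p^{-1}\sum_t\phi_2(\widehat u,\widehat w_t)-\widehat\pi_2}{p^{-1}\sum_t\phi_1(\widehat u,\widehat w_t)-\widehat\pi_1}.
\]

\textbf{Step 3}: Let $\widehat p_1$ be the number of eigenvalues of $\mathcal W_{\widehat H_2}^{-1}\mathcal W_{\widehat H_1}$ below $\widehat z$.

\medskip
\textbf{Output}: $\widehat H_1$, $\widehat H_2$, $\widehat p_1$ and $\widehat p_2=p-\widehat p_1$.
\end{minipage}}
\end{center}

Step 1 gives pilot estimates, Step 2 predicts the location of a spectral gap, and Step 3 counts the eigenvalues on one side of it. The output is unchanged when $Y$ is multiplied by an invertible matrix.

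\begin{theorem}\label{t:main}
Assume $(A1)$--$(A3)$, and let $c_*$ be given by \eqref{e:cstar}.
\begin{itemize}
\item[$(i)$] If $c<c_*$, then for every sufficiently large fixed $J$ and every $\eta>0$, \textbf{WPC} satisfies
\[
\inf_{\mathbf P\in GL(p,\bbR)}\bbP_{p_1,p_2,\mathbf P}\Big(\widehat p_1=p_1,\ \max_{l=1,2}|\widehat H_l-H_l|<\eta\Big)\to1 .
\]
\item[$(ii)$] There is $z_*\in(0,\infty)$, depending only on $H_1,H_2,\pi_1$, with the following property. Let $\overline\bbP_{p_1,p_2}$ be the law of the data when
\begin{equation}\label{e:prior}
\mathbf P=\mathbf O\,\diag\big(I_{p_1},z_*^{-1/2}I_{p_2}\big)
\end{equation}
and $\mathbf O$ is an independent Haar orthogonal matrix. If $c>c_*$, then $\overline\bbP_{p_1,p_2}$ and $\overline\bbP_{p_1+j,p_2-j}$ are mutually contiguous for every fixed $j\in\mathbb Z$. Consequently, every estimator $\widetilde p_1$, even one that uses $H_1,H_2,\pi_1$, satisfies
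\begin{equation}\label{e:impossible}
\liminf_{n\to\infty}\ \max_{j\in\{0,1\}}\ \sup_{\mathbf P}\ \bbP_{p_1+j,p_2-j,\mathbf P}\big(\widetilde p_1\ne p_1+j\big)>0 .
\end{equation}
\end{itemize}
\end{theorem}

Part $(ii)$ is deduced from a theorem about the following model, which allows any number of classes.

\begin{definition}\label{d:lpm}
Fix $\theta_1<\dots<\theta_r$ and a compact set $\mathcal Q\subset\bbR$ on which $1+q\theta_l>0$ for all $l$. For $\mathbf p=(p_1,\dots,p_r)$ with sum $p\to\infty$, let $\Theta$ be the diagonal matrix with $p_l$ entries equal to $\theta_l$. Let $q_1,\dots,q_n\in\mathcal Q$ be deterministic. Assume that $p_l/p\to\pi_l>0$ and that $p^{-1}\sum_t\delta_{q_t}$ converges weakly to a finite measure $\nu$. The \textit{linear precision model} $\bbQ_{\mathbf p}$ is the law of $(\mathbf O\xi_1,\dots,\mathbf O\xi_n)$, where
\[
\xi_t\sim\mathcal N\big(0,(I+q_t\Theta)^{-1}\big)
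\]
and the Haar orthogonal matrix $\mathbf O$ are all independent. We write
\begin{equation}\label{e:V}
v_q(\zeta)=\frac{q}{1+q\zeta},\qquad V(\zeta)=\sum_{l=1}^r\frac{\pi_l}{(\zeta-\theta_l)^2}-\int v_q(\zeta)^2\,\nu(dq).
\end{equation}
\end{definition}

\begin{theorem}\label{t:core}
Suppose that $\mathcal Q=\supp\nu$ is finite and that $V>0$ on $(\theta_k,\theta_{k+1})$ for some $k$. Fix $j\in\mathbb Z$, and obtain $\mathbf p'$ from $\mathbf p$ by replacing $(p_k,p_{k+1})$ with $(p_k+j,p_{k+1}-j)$. Then $\bbQ_{\mathbf p}$ and $\bbQ_{\mathbf p'}$ are mutually contiguous.
\end{theorem}

\begin{remark}\
\begin{itemize}
\item[$(i)$] The matrices \eqref{e:prior} have a fixed condition number, so ill-conditioning is not the cause of \eqref{e:impossible}. For $c_*<c<1$, the modes and the proportions can still be estimated consistently (Lemma \ref{l:pilot}). What is lost at $c_*$ is the exact count.
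\item[$(ii)$] Suppose there are more than two modes. Appending independent components is a Markov kernel, so Theorem \ref{t:main}$(ii)$ applies to each pair of modes. Exact recovery is impossible as soon as $c(\pi_k+\pi_l)$ exceeds the critical ratio of the pair $(k,l)$, computed with its relative weights.
\item[$(iii)$] Suppose $\mathbf P$ is known to be orthogonal, as in the simulations of Abry et al.\ (2025), and $H_1,H_2,\pi_1$ are known. The threshold is then $\sup_u\mathcal C(u,1)$. Above it, the proof of Theorem \ref{t:main}$(ii)$ applies with $1$ in place of $z_*$. Below it, one takes $z=1$ in \eqref{e:q}, discards the coordinates with extreme $w_t$, and applies Lemma \ref{l:two}.
\end{itemize}
\end{remark}

\section{Applications}\label{s:app}

\subsection{Cointegration of large rank}

The threshold extends to other dynamics.

\begin{corollary}\label{c:general}
Replace $\Gamma_{H_1},\Gamma_{H_2}$ by any positive definite matrices $\Gamma_1,\Gamma_2$. Suppose the spectral distribution of $\Gamma_1^{-1}\Gamma_2$ converges weakly to the law of a nonconstant variable $w\in(0,\infty)$. Define $c_*$ by \eqref{e:C}, with $\langle\cdot\rangle$ the expectation over $w$. Then Theorem \ref{t:main}$(ii)$ holds. If $c<c_*$, an estimator that uses $\Gamma_1,\Gamma_2,\pi_1$ equals $p_1$ w.h.p., uniformly in $\mathbf P$.
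\end{corollary}

For example, let $X$ consist of $p_1$ Gaussian white noises and $p_2$ Gaussian random walks, so that $p_1$ is the classical cointegration rank. The argument of Lemma \ref{l:szego} gives $w=|1-e^{i\lambda}|^{-2}$. With $y=\langle\phi_2\rangle=(1+4u)^{-1/2}$ and $\langle\phi_1\phi_2\rangle=-u\,dy/du$, we obtain
\[
\mathbf G=\frac12\begin{pmatrix}(1-y)^2(2+y)&y(1-y^2)\\ y(1-y^2)&y(1+y^2)\end{pmatrix}.
\]
When the rank is half the dimension,
\[
c_*=\max_{0<y<1}\Big\{1-y+y^3-\sqrt{(1-2y)^2+(y-y^3)^2}\Big\}\approx0.273 .
\]
Thus the boundary lies at about $3.66$ observations per series.

\subsection{A converse to exact separation}

Let $Y_1,\dots,Y_n$ be independent $\mathcal N(0,\Sigma)$ vectors, with $p/n\to c$. Suppose $\Sigma$ has unknown eigenvectors and known eigenvalues $\ell_1>\dots>\ell_r>0$, whose multiplicities satisfy $p_l/p\to\pi_l>0$. Put
\[
\kappa_k=\min_{\ell_{k+1}<x<\ell_k}\ c\sum_{l=1}^r\frac{\pi_l\ell_l^2}{(\ell_l-x)^2}.
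\]
If $\kappa_k<1$, the limiting spectrum of the sample covariance matrix has a corresponding gap (Silverstein and Choi 1995). Exactly $p_1+\dots+p_k$ sample eigenvalues eventually lie above it (Bai and Silverstein 1999).

\begin{corollary}\label{c:BS}
If $\kappa_k>1$ and the eigenvectors of $\Sigma$ are Haar distributed, then moving a fixed number of eigenvalues between $\ell_k$ and $\ell_{k+1}$ gives mutually contiguous laws for the sample. In particular, no estimator of $p_1+\dots+p_k$ is exact w.h.p.\ under both laws.
\end{corollary}

This is Theorem \ref{t:core} with $q_t=1$ and $\theta_l=1/\ell_l-1$. Indeed, for $x=1/(1+\zeta)$,
\[
V(\zeta)=x^2\Big\{\sum_l\frac{\pi_l\ell_l^2}{(\ell_l-x)^{2}}-\frac1c\Big\}.
\]

\section{Conclusion and discussion}\label{s:concl}

For a bimodal Gaussian fractal system, suitably weighted wavelet eigenvalue clustering attains the information-theoretic boundary for exact counting.

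Three problems remain open. First, for three or more Hurst modes we obtain only a necessary condition. The inverse covariance matrices of the classes need not lie on a line, and the reduction to one sufficient spectrum is then unavailable. Second, we do not treat the critical case $c=c_*$, or compute the limiting error probability above it. Third, it would be useful to extend Theorem \ref{t:main}$(i)$ to non-Gaussian components and to unknown short-range dynamics. Our results are asymptotic, and we have not studied the finite-sample behavior of \textbf{WPC}.

\appendix

\section{Wavelet framework}

\begin{lemma}\label{l:szego}
The spectral distribution of $\Gamma_{H_1}^{-1}\Gamma_{H_2}$ converges weakly to the law of $w=f_{H_2}/f_{H_1}$ under $\langle\cdot\rangle$.
\end{lemma}

\begin{proof}
The number of eigenvalues below $z$ equals the number of negative eigenvalues of the Toeplitz matrix with symbol $f_{H_2}-zf_{H_1}$. By Szeg\H o's theorem for real integrable symbols (Tyrtyshnikov and Zamarashkin 1998), the spectral distribution of that matrix converges to the law of its symbol. So the fraction of negative eigenvalues tends to $\langle 1_{\{w<z\}}\rangle$ whenever $z$ is not an atom of $w$.
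\end{proof}

\begin{lemma}\label{l:haar}
There is $K=K(J)$ such that, for $h,h'\in[1/J,1-1/J]$,
\[
K^{-1}I\preceq\Lambda_h\preceq KI,\qquad\|\Lambda_h-\Lambda_{h'}\|\le K|h-h'|.
\]
The diagonal entries of $\Lambda_h$ at octave $j$ equal $2^{-j}(4-4^h)4^{h(j-1)}$.
\end{lemma}

\begin{proof}
A vector $x$ in the range of $\Psi$ sums to zero on each block of length $L$. Its vector $y$ of partial sums therefore satisfies $\|y\|\le L\|x\|$, and the Fourier transforms satisfy $\widehat x=(1-e^{i\lambda})\widehat y$. We have $x^\top\Gamma_hx=\langle f_h|\widehat x|^2\rangle$. By \eqref{e:fH}, both $\lambda^2f_h$ and $\lambda^2\partial_hf_h$ are uniformly bounded. This gives the upper bound and the Lipschitz bound.

The frequencies $|\lambda|\le1/(2L)$ carry at most a quarter of $\langle|\widehat x|^2\rangle$, and $f_h$ is bounded below at the other frequencies. This gives the lower bound. The last claim follows from self-similarity, since the difference of two consecutive unit increments has variance $4-4^h$.
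\end{proof}

\section{Main proofs and auxiliary results}

The published random matrix results used below are stated in Appendix \ref{s:tools}.

\subsection{Counting eigenvalues}

\begin{lemma}\label{l:inertia}
Let $\Xi$ be a $d\times d$ symmetric matrix whose entries on and above the diagonal are independent centered Gaussians. Let $\Sigma$ be the matrix of their variances, with $\Sigma_{ij}\le K/d$. Let $a,m,y\in\bbR^d$ be deterministic, with $|m_i|,y_i\in[1/K,K]$. Suppose that, as $d\to\infty$,
\[
\max_i\big|m_i^{-1}+(\Sigma m)_i-a_i\big|\to0,\qquad m_i^2(\Sigma y)_i\le(1-1/K)y_i\quad\text{for all }i .
\]
Then there is $\eta=\eta(K)>0$ such that, w.h.p., $\diag(a)+\Xi$ has no eigenvalue in $[-\eta,\eta]$ and has exactly $\#\{i:m_i<0\}$ negative eigenvalues.
\end{lemma}

\begin{proof}
Let $M=\diag(m)$ and
\[
\mathbf X_\tau=M^{-1}+\tau^2\diag(\Sigma m)+\tau\Xi,\qquad 0\le\tau\le1 .
\]
Write $\Xi=\sum_\alpha g_\alpha A_\alpha$, with one standard Gaussian $g_\alpha$ for each independent entry. Let $\ell_\alpha$ be the creation operators on the full Fock space. Then $\ell_\alpha^*\ell_\beta=\delta_{\alpha\beta}$, and the $\ell_\alpha+\ell_\alpha^*$ form a free semicircular family. The operator $\mathcal L=\sum_\alpha A_\alpha\otimes\ell_\alpha$ satisfies $\mathcal L^*\diag(x)\mathcal L=\diag(\Sigma x)$. Hence the free model of $\mathbf X_\tau$ factors as
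\[
(1+\tau M\mathcal L)^*M^{-1}(1+\tau M\mathcal L).
\]
For $Z=\diag(y_i/m_i^2)$ we have
\[
(M\mathcal L)^*Z(M\mathcal L)=\diag(\Sigma y)\preceq(1-1/K)Z .
\]
So $\|Z^{1/2}M\mathcal LZ^{-1/2}\|^2\le1-1/K$. By a Neumann series, the free model has an inverse bounded in terms of $K$ alone.

Apply Theorem \ref{t:BBvH} on a fine finite grid of values of $\tau$. Since $\|\Xi\|\le2\sqrt K+1$ w.h.p., all the matrices $\mathbf X_\tau$ are w.h.p.\ uniformly invertible. So $\mathbf X_1$ has the inertia of $\mathbf X_0=M^{-1}$. Finally, $\|\diag(a)+\Xi-\mathbf X_1\|\to0$.
\end{proof}

In the setting of Definition \ref{d:lpm}, let $\gamma,s\ge0$, let $\mathbf B$ be an independent GOE matrix, and define
\begin{equation}\label{e:A}
\mathbf S=\frac1p\sum_{t}q_t\xi_t\xi_t^\top,\qquad \mathbf A_s=\mathbf S-\gamma\Theta+\sqrt s\,\mathbf B .
\end{equation}
The \textit{Dyson equation} of $\mathbf A_s$ at the point $e$, in the unknowns $m_1,\dots,m_r$, is
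\begin{equation}\label{e:dyson}
\frac1{m_l}=R(\theta_l),\qquad l=1,\dots,r,
\end{equation}
where
\[
R(\theta)=-e-\gamma\theta-s\sum_i\pi_im_i+\int\frac{v_q(\theta)}{D(q)}\nu(dq),\qquad D(q)=1+\sum_i\pi_im_iv_q(\theta_i).
\]
We call a real solution at a real point $e$ \textit{stable} if $D$ has no zero on $\mathcal Q$ and $Fy<y$ entrywise for some positive vector $y$. Here
\begin{equation}\label{e:F}
F_{li}=m_l^2\pi_i\Big(s+\int\frac{v_q(\theta_l)v_q(\theta_i)}{D(q)^2}\nu(dq)\Big)\ge0 .
\end{equation}
Let $\epsilon_t$ be the sign of $q_t$, with $\epsilon_t=1$ if $q_t=0$.

\begin{lemma}\label{l:count}
Suppose \eqref{e:dyson} has a stable solution at $e$. Then, for some $\eta>0$, w.h.p.\ $\mathbf A_s$ has no eigenvalue in $[e-\eta,e+\eta]$, and the number of its eigenvalues below $e$ is
\begin{equation}\label{e:count}
\sum_lp_l1_{\{m_l<0\}}-\sum_t\epsilon_t1_{\{D(q_t)<0\}} .
\end{equation}
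\end{lemma}

\begin{proof}
Let $\mathbf U$ have columns $(|q_t|/p)^{1/2}\xi_t$, and consider
\begin{equation}\label{e:lin}
\begin{pmatrix}-e-\gamma\Theta+\sqrt s\,\mathbf B&\mathbf U\\ \mathbf U^\top&-\diag(\epsilon_t)\end{pmatrix}.
\end{equation}
An entry of $\mathbf U$ in class $l$ and column $t$ has variance $|v_{q_t}(\theta_l)|/p$. Assign the values $(m_l,y_l)$ to the first $p$ indices, according to their class. To the index of column $t$ assign
\[
\widetilde m_t=-\frac{\epsilon_t}{D(q_t)},\qquad\widetilde y_t=\delta+\widetilde m_t^2\sum_i\pi_i|v_{q_t}(\theta_i)|y_i .
\]
The first condition of Lemma \ref{l:inertia} follows from \eqref{e:dyson}. The second holds at the column indices because $\delta>0$. It holds at the other indices for small $\delta$, because $Fy<y$.

The Schur complement of the lower corner of \eqref{e:lin} is $\mathbf A_s-e$. So $(\mathbf A_s-e)^{-1}$ is a block of the inverse of \eqref{e:lin}, and is bounded. By additivity of inertia, $\mathbf A_s-e$ has $\#\{t:\epsilon_t=1\}$ fewer negative eigenvalues than \eqref{e:lin}. This gives \eqref{e:count}.
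\end{proof}

\subsection{Contiguity in the linear precision model}

Throughout this subsection we assume the hypotheses of Theorem \ref{t:core}. Since $V\to\infty$ at $\theta_k$ and $\theta_{k+1}$, we may fix
\begin{equation}\label{e:gamma}
\gamma=\tfrac12\inf_{(\theta_k,\theta_{k+1})}V>0 .
\end{equation}
Let $\mathbf A_s'$ be the matrix \eqref{e:A} for the multiplicities $\mathbf p'$. By Theorem \ref{t:dyson}, $\mathbf A_s$ and $\mathbf A'_s$ have a common limiting spectral distribution $\mu_s$. For a probability measure $\mu$, write
\[
I_\mu(e)=\int(x-e)^{-2}\mu(dx)\in(0,\infty].
\]
The first lemma shows that no spectral gap distinguishes $\mathbf p$ from $\mathbf p'$.

\begin{lemma}\label{l:nogap}
Let $s\in[\gamma/2,\gamma]$ and suppose $I_{\mu_s}(e)<\infty$. Then, for some $\eta>0$, w.h.p.\ neither $\mathbf A_s$ nor $\mathbf A_s'$ has an eigenvalue in $[e-\eta,e+\eta]$, and both have the same deterministic number of eigenvalues below $e$.
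\end{lemma}

\begin{proof}
Write $\mu_s=\sum_l\pi_l\mu_{s,l}$ as in Theorem \ref{t:dyson}. By dominated convergence, as $\eta\downarrow0$, $m_l(e+i\eta)$ has a real limit $m_l$, and
\[
y_l^\eta:=\eta^{-1}\operatorname{Im}m_l(e+i\eta)\to y_l:=I_{\mu_{s,l}}(e)\in(0,\infty).
\]
The imaginary part of \eqref{e:dyson} at $e+i\eta$ reads
\[
\frac{y_l^\eta}{|m_l(e+i\eta)|^2}=1+\sum_{l'}\pi_{l'}\Big(s+\int\frac{v_q(\theta_l)v_q(\theta_{l'})}{|D(q)|^2}\nu(dq)\Big)y_{l'}^\eta .
\]
Suppose $D(q)\to0$ for some $q\in\mathcal Q$. Then $q\ne0$, and $q$ is an atom of $\nu$, so the right-hand side diverges for every $l$. All the $m_l$ then vanish, which forces $D(q)\to1$, a contradiction. Hence in the limit $D$ has no zero on $\mathcal Q$, every $m_l$ is nonzero, and $y_l=m_l^2+(Fy)_l$. We have found a stable solution. By Lemma \ref{l:count}, it remains to show that $m_km_{k+1}>0$.

Suppose not. Then $R$ has a zero $\zeta\in(\theta_k,\theta_{k+1})$. We have the identity
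\[
v_q(\theta)-v_q(\zeta)=(\zeta-\theta)v_q(\theta)v_q(\zeta).
\]
So the relation $1=m_l\{R(\theta_l)-R(\zeta)\}$ becomes
\begin{equation}\label{e:zero}
\frac1{\zeta-\theta_l}=m_l\Big(\gamma+\int\frac{v_q(\theta_l)v_q(\zeta)}{D(q)}\nu(dq)\Big),\qquad l=1,\dots,r .
\end{equation}
Define $T:\bbR\oplus L^2(\nu)\to\bbR^r$ by
\[
T(a,g)_l=\sqrt{\pi_l}\,m_l\Big(\sqrt s\,a+\int\frac{v_q(\theta_l)g(q)}{D(q)}\nu(dq)\Big).
\]
The matrix $TT^*$ is similar to $F$ through a diagonal matrix. The inequality $Fy<y$ shows that $F$ has spectral radius less than one, so $\|T\|<1$. By \eqref{e:zero}, $T$ maps $(\gamma/\sqrt s,v_\cdot(\zeta))$ to the vector with entries $\sqrt{\pi_l}/(\zeta-\theta_l)$. Comparing squared norms gives $V(\zeta)<\gamma^2/s\le2\gamma$, contrary to \eqref{e:gamma}.
\end{proof}

Let $x(s)$ and $y(s)$ now denote the increasingly ordered eigenvalues of $\mathbf A_{\gamma/2+s}$ and $\mathbf A'_{\gamma/2+s}$. The second lemma bounds their spacings.

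\begin{lemma}\label{l:regular}
There are $0<s_1<s_2<\gamma/2$ and $K<\infty$ with the following property. For each $s\in[s_1,s_2]$ and large $p$, there is a deterministic partition of $\{1,\dots,p\}$ into intervals of at least $p/K$ elements, called bands, such that w.h.p.
\begin{equation}\label{e:regular}
\max\big\{|x_i(s)-x_{i'}(s)|,\ |y_i(s)-y_{i'}(s)|\big\}\le K\Big(\frac{|i-i'|}p+p^{-1/6}\Big)^{2/3}
\end{equation}
for all $i,i'$ in a common band.
\end{lemma}

\begin{proof}
Let $\mu=\mu_{\gamma/2}$. By Lemma \ref{l:nogap}, $I_\mu=\infty$ on $\supp\mu$. The norms of $\mathbf A_{\gamma/2}$ and $\mathbf A'_{\gamma/2}$ are w.h.p.\ bounded by a constant. So the same lemma and a finite covering show that their spectra lie w.h.p.\ in any given neighborhood of $\supp\mu$.

\textit{Step 1: a level set of $I_\mu$.} The function $I_\mu$ is lower semicontinuous, and it is smooth and strictly convex on each interval outside $\supp\mu$. It has countably many critical values. Choose $s_0\in(0,\gamma/2)$ such that $1/s_0$ is not one of them. The bounded open set $U=\{I_\mu>1/s_0\}$ contains $\supp\mu$. By convexity, each component of $U$ meets $\supp\mu$. So there are finitely many components. Their closures are disjoint, because $I_\mu'\ne0$ on $\partial U$.

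Choose $\delta>0$ so that the $\delta$-neighborhoods of the points of $\partial U$ are disjoint and lie at distance at least $2\delta$ from $\supp\mu$, and so that $|I_\mu'|\ge\delta$ on them. Let $U_\delta$ be their union. Outside $U\cup U_\delta$ we have $\sup I_\mu<1/s_0$. On the compact set $U\setminus U_\delta$, monotone convergence and compactness give $b_0>0$ with
\[
\int\frac{\mu(dx)}{(x-e)^2+b_0^2}\ge\frac1{s_0}+b_0 .
\]

\textit{Step 2: a lower bound on the density.} Let $s$ be close to $s_0$. Let $\mu'$ be a probability measure weakly close to $\mu$ and supported within $\delta$ of $\supp\mu$. The inequalities of Step 1 persist with smaller margins. So $U'=\{I_{\mu'}>1/s\}$ has as many components as $U$, with endpoints close to those of $U$.

Use the notation $b,\psi$ of Theorem \ref{t:biane} for $(\mu',s)$. On $U\setminus U_\delta$ we have $b\ge b_0$. On $U'\cap U_\delta$,
\[
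\frac\delta2\dist(e,\partial U')\le I_{\mu'}(e)-\frac1s=\int\frac{b(e)^2\,\mu'(dx)}{(x-e)^2\{(x-e)^2+b(e)^2\}}\le\frac{b(e)^2}{\delta^4}.
\]
Thus $b(e)\ge\kappa\dist(e,\partial U')^{1/2}$ on $U'$. Here and below, $\kappa>0$ denotes constants independent of $(\mu',s)$.

On $U'$ we have $\psi(e)=\Phi(e+ib(e))$, where $\Phi(\omega)=\omega+s\int(\omega-x)^{-1}\mu'(dx)$. At these points $|\Phi'-1|<1$, so $\operatorname{Re}(1/\Phi')\ge1/2$. Taking real parts in $\psi'/\Phi'=1+ib'$ gives $\psi'\le2$.

It follows that $\rho=\mu'\boxplus\sigma_s$ is supported on finitely many disjoint intervals, and that on each of them its density is at least $\kappa$ times the square root of the distance to the endpoints. The endpoints are continuous in $(\mu',s)$. Therefore each interval has mass at least $\kappa$, and
\begin{equation}\label{e:mass}
\rho([e,e'])\ge\kappa(e'-e)^{3/2}\quad\text{whenever }[e,e']\subseteq\supp\rho .
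\end{equation}

\textit{Step 3: the eigenvalues.} Let $[s_1,s_2]$ be a small interval around $s_0$, and fix $s$ in it. Condition on $\mathbf A_{\gamma/2}$ and let $\mu'$ be its spectral distribution. Step 2 applies to $\mu'$ w.h.p. The vector $x(s)$ is distributed as the spectrum of $\diag x(0)+\sqrt s\,\mathbf B$. Write $\mathbf B$ as a Gaussian matrix with all variances equal to $1/p$ plus an independent diagonal matrix. The latter has norm at most $p^{-1/3}$ w.h.p., so by Weyl's inequality it can be ignored.

By Theorem \ref{t:BBvH}, w.h.p.\ every eigenvalue lies within $O(p^{-1/5})$ of $\supp\rho$. Next, take indicators of bounded intervals, smoothed at scale $\eta=p^{-1/6}$. By the same theorem, their normalized traces have means within $O(p^{-1}\eta^{-5})=O(\eta)$ of their $\rho$-integrals. By the Gaussian Poincar\'e inequality, their variances are $O(p^{-2}\eta^{-2})$. The density of $\rho$ is bounded. Chebyshev's inequality on a grid of mesh $\eta$ therefore shows that w.h.p.\ the spectral distribution is within $O(p^{-1/6})$ of $\rho$ in Kolmogorov distance.

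With \eqref{e:mass}, this proves \eqref{e:regular} for eigenvalues $x_i,x_{i'}$ near the same interval of $\supp\rho$. The same argument applies to $y(s)$. In both cases the intervals converge to those of $\mu\boxplus\sigma_s=\mu_{\gamma/2+s}$. Lemma \ref{l:nogap}, applied at one point in each gap of this measure, shows that the two partitions of the indices w.h.p.\ coincide with a deterministic one.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:core}]
\textit{Step 1: side information.} Put $\widetilde\Theta=\mathbf O\Theta\mathbf O^\top$ and $Y_t=\mathbf O\xi_t$. In addition to the $Y_t$, reveal
\[
\mathbf Z=-\gamma\widetilde\Theta+\sqrt\gamma\,\mathbf B .
\]
It suffices to prove contiguity for this larger experiment. Given $\mathbf O$, the joint density is the product of a function of the observations alone, a function of $\mathbf p$ alone, and
\[
\exp\Big\{-\frac p2\tr\big(\widetilde\Theta\,\mathbf T\big)\Big\},\qquad \mathbf T=\frac1p\sum_tq_tY_tY_t^\top+\mathbf Z .
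\]
After averaging over $\mathbf O$, the likelihood ratio of $\mathbf p'$ to $\mathbf p$ depends only on the spectrum of $\mathbf T$. That spectrum is therefore sufficient. It is distributed as $x(\gamma/2)$ under $\mathbf p$ and as $y(\gamma/2)$ under $\mathbf p'$. We must show that these two laws are mutually contiguous.

\textit{Step 2: coupling.} Construct $\mathbf A_{\gamma/2}$ and $\mathbf A'_{\gamma/2}$ from the same Gaussian variables. They differ only in $|j|$ rows and columns, and their norms are w.h.p.\ bounded. By Lidskii's inequality, there is a constant $M$ with $\|x(0)-y(0)\|_1^2\le M$ w.h.p. We work on this event.

Realize $x(s)$ and $y(s)$ as solutions of \eqref{e:DBM} driven by the same Brownian motions. Their marginal laws are unchanged. The difference $\delta=y-x$ satisfies
\[
\frac{d\delta_i}{ds}=\frac1p\sum_{i'\ne i}\frac{\delta_{i'}-\delta_i}{(x_i-x_{i'})(y_i-y_{i'})}.
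\]
The coefficients are positive and symmetric, so $\|\delta\|_1$ is nonincreasing. The energy $\mathcal E=p\|\delta\|_2^2/(2M)$ satisfies $\mathcal E(0)\le p$ and
\begin{equation}\label{e:energy}
-\frac{d\mathcal E}{ds}=\frac1{2M}\sum_{i\ne i'}\frac{(\delta_i-\delta_{i'})^2}{(x_i-x_{i'})(y_i-y_{i'})}\ge0 .
\end{equation}

\textit{Step 3: decay of the energy.} Call $s\in[s_1,s_2]$ regular if \eqref{e:regular} holds for some partition into bands of at least $p/K$ elements. By Lemma \ref{l:regular} and Fubini's theorem, w.h.p.\ the regular times have Lebesgue measure at least $(s_2-s_1)/2$.

At a regular time, let $\alpha\in[p^{-1/6},1/K]$. Cut each band into consecutive blocks $B$ with $\lceil\alpha p\rceil\le|B|\le2\lceil\alpha p\rceil$. Within a block, the denominators in \eqref{e:energy} are at most $K^2(5\alpha)^{4/3}$. Moreover,
\[
\sum_B\sum_{i,i'\in B}(\delta_i-\delta_{i'})^2=2\sum_B\Big\{|B|\sum_{i\in B}\delta_i^2-\Big(\sum_{i\in B}\delta_i\Big)^2\Big\}\ge2M(2\alpha\mathcal E-1).
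\]
If $\mathcal E\ge K$, take $\alpha=\max\{1/\mathcal E,p^{-1/6}\}$. This gives, for some $\kappa=\kappa(K)>0$,
\[
-\frac{d\mathcal E}{ds}\ge\kappa\,\mathcal E\min\{\mathcal E,p^{1/6}\}^{1/3}.
\]
So if $\mathcal E(s_2)\ge C\ge K$, the regular times have measure at most
\[
\frac1\kappa\int_C^p\frac{da}{a\min\{a,p^{1/6}\}^{1/3}}\le\frac{3C^{-1/3}+p^{-1/18}\log p}{\kappa}.
\]
For a large constant $C$ and large $p$, this is less than $(s_2-s_1)/2$. Hence $\mathcal E(s_2)\le C$ w.h.p.

\textit{Step 4: change of measure.} Put $\tau=\gamma/2-s_2>0$. Given the state at time $s_2$, the vector $x(\gamma/2)$ is distributed as the spectrum of $\diag x(s_2)+\sqrt\tau\,\mathbf B$, and likewise for $y$. These two Gaussian matrices differ by a shift of the diagonal. Their likelihood ratio has second moment
\[
\exp\{p\|\delta(s_2)\|_2^2/(2\tau)\}=\exp\{M\mathcal E(s_2)/\tau\}.
\]
By the Cauchy--Schwarz inequality, uniformly over Borel sets $\mathcal A$,
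\[
\bbP\big(y(\gamma/2)\in\mathcal A\big)\le e^{MC/(2\tau)}\,\bbP\big(x(\gamma/2)\in\mathcal A\big)^{1/2}+o(1).
\]
The same bound holds with $x$ and $y$ exchanged. This proves mutual contiguity.
\end{proof}

\subsection{Two classes}

We now take $r=2$, $\theta_1=0$ and $\theta_2=1$. For $0<\zeta<1$, put
\[
E(\zeta)=\int v_q(\zeta)\nu(dq)-\frac{\pi_1}\zeta+\frac{\pi_2}{1-\zeta},\qquad\text{so that }E'=V .
\]

\begin{lemma}\label{l:two}
For any finite measure $\nu$ on $(-1,\infty)$, the set $\{V\le0\}\subseteq(0,1)$ is an interval, possibly empty, and $V<0$ in its interior. In the setting of Definition \ref{d:lpm}, suppose $V(\zeta)<0$. Then, for some $\eta>0$, w.h.p.\ $\mathbf S$ has $p_1$ eigenvalues above $E(\zeta)+\eta$ and $p_2$ eigenvalues below $E(\zeta)-\eta$.
\end{lemma}

\begin{proof}
We may assume that $\nu$ is not concentrated at zero. With $x=\zeta/(1-\zeta)$,
\[
-(1-\zeta)^2V(\zeta)=g(x):=\int\frac{q^2\,\nu(dq)}{\{1+x(1+q)\}^2}-\frac{\pi_1}{x^2}-\pi_2 .
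\]
The function
\[
\frac{x^3g'(x)}2=\pi_1-\int\frac{q^2(1+q)x^3}{\{1+x(1+q)\}^3}\,\nu(dq)
\]
is strictly decreasing. So $g$ is strictly increasing and then, possibly, strictly decreasing. This proves the first claim.

For the second claim, $\mathcal Q$ is compact, so $V\to\infty$ at both ends of $(0,1)$. Thus $E$ increases from $-\infty$, decreases on an interval containing $\zeta$, and then increases to $+\infty$. For $e$ near $E(\zeta)$, the equation $E=e$ has two outer roots $\zeta_1<\zeta_2$, at which $E'>0$. Define
\[
\pi_1m_1=\zeta_1\zeta_2,\qquad\pi_2m_2=-(1-\zeta_1)(1-\zeta_2).
\]
Then $D(q)=(1+\zeta_1q)(1+\zeta_2q)/(1+q)>0$, and
\[
\frac{v_q(0)}{D(q)}=\frac{(1-\zeta_1)v_q(\zeta_1)-(1-\zeta_2)v_q(\zeta_2)}{\zeta_2-\zeta_1},\qquad
\frac{v_q(1)}{D(q)}=\frac{\zeta_2v_q(\zeta_2)-\zeta_1v_q(\zeta_1)}{\zeta_2-\zeta_1}.
\]
Integrate these identities and use $E(\zeta_1)=E(\zeta_2)=e$. The results are $e+1/m_1$ and $e+1/m_2$. So $m$ solves \eqref{e:dyson} with $\gamma=s=0$.

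Both roots have positive derivatives in $e$, so $y=dm/de$ is a positive vector. Differentiating \eqref{e:dyson} gives $y_l=m_l^2+(Fy)_l$. The solution is therefore stable. Since $m_1>0>m_2$ and $D>0$, Lemma \ref{l:count} gives the claim.
\end{proof}

The link with \eqref{e:model} is as follows. Suppose the latent rows of the two classes have covariance matrices $\Gamma_1$ and $\Gamma_2$. A deterministic invertible change of the column coordinates turns these into $I$ and $\diag(w_t)$, where the $w_t$ are the eigenvalues of $\Gamma_1^{-1}\Gamma_2$. Fix $z>0$ and multiply the rows of the second class by $z^{-1/2}$. The columns are then independent $\mathcal N(0,(I+q_t\Theta)^{-1})$ vectors, with
\begin{equation}\label{e:q}
q_t=z/w_t-1 .
\end{equation}
For $q=z/w-1$ and $\zeta=u/(u+z)$, direct calculation gives
\begin{equation}\label{e:dictionary}
v_q(\zeta)=\frac{\phi_1(u,w)}\zeta-\frac{\phi_2(u,w)}{1-\zeta},\qquad
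\mathcal C(u,z)=\frac{\langle v_q(\zeta)^2\rangle}{\pi_1\zeta^{-2}+\pi_2(1-\zeta)^{-2}} .
\end{equation}

\subsection{Exact recovery below the threshold}

\begin{lemma}\label{l:pilot}
Assume $(A1)$--$(A3)$, $c<1-2^{-J}$ and $H_1,H_2\in[1/J,1-1/J]$. Then $\widehat H_l\to H_l$ and $\widehat\pi_l\to\pi_l$ in probability.
\end{lemma}

\begin{proof}
By invariance, take $\mathbf P=I$. Put
\[
a_l=\frac{p_l}{\bbE\tr(\Pi\Lambda_{H_l})},\qquad S_0=a_1\Lambda_{H_1}+a_2\Lambda_{H_2}.
\]
Since $\Pi$ has rank $N-p$, Lemma \ref{l:haar} shows that the $a_l$ are bounded away from zero and infinity.

Let $x_i$ be the rows of $\mathcal D$, and let $\Pi_i$ project onto the orthogonal complement of all rows but $x_i$. The vectors $\Pi_ix_i/(x_i^\top\Pi_ix_i)$ form the dual basis of the row space. So, for any deterministic matrices $B$ of bounded norm,
\[
\tr B(I-\Pi)=\sum_i\frac{x_i^\top B\Pi_ix_i}{x_i^\top\Pi_ix_i}.
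\]
Here $x_i$ is independent of $\Pi_i$, and $\Pi_i-\Pi$ has rank one. By the Hanson--Wright inequality, uniformly over $i$ in class $l$, the numerator and denominator are within $o_{\bbP}(N)$ of $\tr(B\Pi\Lambda_{H_l})$ and $\tr(\Pi\Lambda_{H_l})$. The last trace is within $o_{\bbP}(N)$ of its mean, by the bounded differences inequality applied to the rows. Hence $\tr B(I-\Pi)=\tr(B\Pi S_0)+o_{\bbP}(N)$. Replacing $B$ by $(I+S_0)^{-1}B$ yields
\begin{equation}\label{e:equiv}
\tr(B\Pi)=\tr\big(B(I+S_0)^{-1}\big)+o_{\bbP}(N).
\end{equation}

Taking $B=I$ shows that $S_0$ is eventually feasible in Step 1. By Lemma \ref{l:haar}, the feasible parameters are bounded and $(I+S)^{-1}$ is uniformly Lipschitz in them. So \eqref{e:equiv} and a finite net give, uniformly over feasible $S$,
\[
\|\Pi-(I+S)^{-1}\|_F^2-\|\Pi-(I+S_0)^{-1}\|_F^2=\|(I+S)^{-1}-(I+S_0)^{-1}\|_F^2+o_{\bbP}(N).
\]
Therefore $\|\widehat S-S_0\|_F^2=o_{\bbP}(N)$.

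Each of the first four octaves holds a fixed positive fraction of the diagonal entries. By Lemma \ref{l:haar}, these entries of $S$ give the moments of orders $0,\dots,3$ of the measure $\sum_la_l(4-4^{h_l})\delta_{4^{h_l}}$. Those moments determine a measure with at most two atoms, by the Vandermonde determinant. Compactness now gives $\widehat H_l\to H_l$ and $\widehat a_l-a_l\to0$ in probability. Finally, \eqref{e:equiv} with $B=a_l\Lambda_{H_l}$ gives $\widehat\pi_l\to\pi_l$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}$(i)$]
Take $\mathbf P=I$. Let $w_1,\dots,w_N$ be the eigenvalues of $\Lambda_{H_1}^{-1}\Lambda_{H_2}$. For large fixed $J$, they lie in a fixed compact subset of $(0,\infty)$. It suffices to argue along a subsequence on which $p^{-1}\sum_t\delta_{w_t}$ converges, to $\rho$ say. Put $\mathbf G_\rho(u)=\int\phi\phi^\top d\rho$.

The pencil $(\Lambda_{H_2},\Lambda_{H_1})$ is the restriction of $(\Gamma_{H_2},\Gamma_{H_1})$ to a subspace of codimension at most $n/L+L$. The functions $w\mapsto\phi_k\phi_l$ have supremum and total variation at most one. By interlacing and Lemma \ref{l:szego}, the entries of $\mathbf G_\rho(u)-\mathbf G(u)/c$ are at most $2/(cL)$ in absolute value. In view of \eqref{e:gram}, for all large $J$ Lemma \ref{l:pilot} applies and
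\[
\eta_0:=\max_u\lambda_{\min}\big(\mathbf G_\rho(u)-\diag(\pi_1,\pi_2)\big)>0 .
\]
Let $\mathcal U\subset(0,\infty)$ be the compact set on which this eigenvalue is at least $\eta_0/2$. On $\mathcal U$ we have $\int\phi_l\,d\rho\ge\int\phi_l^2\,d\rho>\pi_l$. So
\[
z(u)=u\,\frac{\int\phi_2\,d\rho-\pi_2}{\int\phi_1\,d\rho-\pi_1}
\]
is positive and continuous there. By Lemmas \ref{l:haar} and \ref{l:pilot}, the sums in Step 2 of \textbf{WPC} converge in probability, uniformly in $u$. Hence $\widehat u\in\mathcal U$ w.h.p., and $\widehat z-z(\widehat u)\to0$ in probability.

Fix $u\in\mathcal U$. Use \eqref{e:q} with $z=z(u)$, and put $\zeta=u/(u+z)$. By \eqref{e:dictionary}, $E(\zeta)=0$ and
\[
V(\zeta)=b^\top\big(\diag(\pi_1,\pi_2)-\mathbf G_\rho(u)\big)b<0,\qquad b=\Big(\frac1\zeta,\,-\frac1{1-\zeta}\Big)^\top .
\]
The matrix $\mathbf S$ equals $z\mathcal W_{H_2}-\mathcal W_{H_1}$ multiplied on both sides by $\diag(I_{p_1},z^{-1/2}I_{p_2})$. By Lemma \ref{l:two}, there is $\eta_u>0$ such that, w.h.p., $z(u)\mathcal W_{H_2}-\mathcal W_{H_1}$ has $p_1$ eigenvalues above $\eta_u$ and $p_2$ below $-\eta_u$.

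Since $\|\mathcal D\|^2/p$ is w.h.p.\ bounded by a constant, a finite covering of $\mathcal U$ makes this statement uniform in $u$. Lemmas \ref{l:haar} and \ref{l:pilot} also give $\|\mathcal W_{\widehat H_l}-\mathcal W_{H_l}\|\to0$ in probability. So $\widehat z\,\mathcal W_{\widehat H_2}-\mathcal W_{\widehat H_1}$ has w.h.p.\ exactly $p_1$ positive eigenvalues. By Sylvester's law of inertia, that number is $\widehat p_1$.
\end{proof}

\subsection{Impossibility above the threshold}

\begin{proof}[Proof of Theorem \ref{t:main}$(ii)$]
\textit{Step 1: choice of $z_*$.} For $z\in(0,\infty)$ and $\alpha>0$, the set $\{u:\mathcal C(u,z)\ge\alpha\}$ is an interval. This follows from \eqref{e:dictionary} and the first claim of Lemma \ref{l:two}, applied to $1/\alpha$ times the law of $z/w-1$.

For fixed $u$, the inequality $\mathcal C(u,z)\le\alpha$ reads
\[
(\mathbf G_{11}-\alpha\pi_1)\frac zu+(\mathbf G_{22}-\alpha\pi_2)\frac uz\le2\mathbf G_{12}.
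\]
The left-hand side is convex in $z$, increasing in $z$, or everywhere negative. So this set is also an interval. By continuity, $\mathcal C$ is quasiconcave in $u$ and quasiconvex in $z$ on $(0,\infty)\times[0,\infty]$.

The minimax theorem of Sion (1958) permits the exchange of minimum and supremum for a continuous quasiconcave--quasiconvex function on a product of intervals, one of which is compact. With \eqref{e:C}, it gives $z_*\in[0,\infty]$ such that $\sup_u\mathcal C(u,z_*)=c_*$. At $z=0$ and $z=\infty$ the supremum is $1/\pi_2$ and $1/\pi_1$, both larger than $c_*$. Hence $0<z_*<\infty$.

Put $g(\zeta,q)=\zeta^2(1-\zeta)^2v_q(\zeta)^2$, which lies in $[0,1]$ by \eqref{e:dictionary}. Since $\pi_1(1-\zeta)^2+\pi_2\zeta^2\ge\pi_1\pi_2$, we obtain, for all $\zeta\in(0,1)$,
\begin{equation}\label{e:margin}
\pi_1(1-\zeta)^2+\pi_2\zeta^2-\frac1c\big\langle g(\zeta,z_*/w-1)\big\rangle\ge\Big(1-\frac{c_*}c\Big)\pi_1\pi_2=:3\varepsilon>0 .
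\end{equation}
By \eqref{e:q}, the data under \eqref{e:prior} are equivalent to vectors $\mathbf O\xi_t$ with $q_t=z_*/w_t-1$. The next two steps replace these by a more informative experiment in which the $q_t$ take finitely many values.

\textit{Step 2: removal of extreme columns.} Decrease $\varepsilon$ if necessary, so that $\varepsilon<\min\{\pi_1,\pi_2,1/c\}/3$, and put $d=\lfloor\varepsilon p\rfloor$. By Lemma \ref{l:szego}, there is $K$ such that eventually at most $d$ of the $w_t$ lie outside $[1/K,K]$. Mark exactly $d$ columns, including all of these.

Up to known column scalings, the marked latent entries of class $l$ form a $p_l\times d$ standard Gaussian matrix $\mathbf Z_l$. Rotate the rows of class $l$ so that $\mathbf Z_l$ becomes $(\mathbf Z_l^\top\mathbf Z_l)^{1/2}$ followed by zero rows. These rotations are absorbed by $\mathbf O$. The unmarked columns keep their law and remain independent of the marked ones.

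Now $2d$ rows can be generated from the two Wishart matrices $\mathbf Z_l^\top\mathbf Z_l$ and independent noise of known law. The remaining $p-2d$ rows vanish on the marked columns. Multiplying them by an independent Haar matrix does not change the law of the data. So the data are obtained, through a Markov kernel that does not depend on the multiplicities, from three independent objects:
\begin{itemize}
\item two $d\times d$ Wishart matrices, with $p_1$ and $p_2$ degrees of freedom;
\item a linear precision model on the unmarked columns, with multiplicities $(p_1-d,p_2-d)$.
\end{itemize}

The likelihood ratio between Wishart laws with $p_l+j$ and $p_l$ degrees of freedom is proportional to $\det^{j/2}$. The determinant is a product of independent chi-square variables. So the second moment of the ratio is
\[
\prod_{i=0}^{d-1}\frac{\Gamma(k_i+j)\Gamma(k_i)}{\Gamma(k_i+j/2)^2}=\big(1+O(1/p)\big)^d=O(1),\qquad k_i=\frac{p_l-i}2 .
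\]
This holds for either sign of $j$. The Wishart laws are therefore mutually contiguous, and only the third object remains.

\textit{Step 3: discretization.} Given the Haar matrix, an unmarked column has covariance $I+b_t\widetilde\Theta$. Here $b_t=w_t/z_*-1$ lies in a fixed compact subset of $(-1,\infty)$. For small $\delta>0$, round $b_t$ away from zero to a point $b_t'\in\delta\mathbb Z$. Write $b_t=\alpha_tb_t'$ with $\alpha_t\in[0,1]$. If $Y_t'$ has covariance $I+b_t'\widetilde\Theta$ and $g_t$ is an independent standard Gaussian vector, then $\sqrt{\alpha_t}\,Y_t'+\sqrt{1-\alpha_t}\,g_t$ has covariance $I+b_t\widetilde\Theta$. So it suffices to treat the rounded model. We may also add $\lceil\delta^2p\rceil$ further columns for each of the $O(1/\delta)$ grid values.

Let $q'_t$ be the parameters of the resulting columns. Along a subsequence, $p^{-1}\sum_t\delta_{q_t'}$ converges to a measure $\nu'$ that charges every one of their finitely many values. The function $g$ is nonnegative, and it is uniformly continuous on $[0,1]$ times any compact subset of $(-1,\infty)$. By Lemma \ref{l:szego}, for small $\delta$,
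\[
\int g(\zeta,q)\,\nu'(dq)\le\frac1c\big\langle g(\zeta,z_*/w-1)\big\rangle+\varepsilon\qquad\text{for all }\zeta\in(0,1).
\]
Combined with \eqref{e:margin}, this gives
\[
(\pi_1-\varepsilon)(1-\zeta)^2+(\pi_2-\varepsilon)\zeta^2-\int g(\zeta,q)\,\nu'(dq)\ge\varepsilon .
\]
The left-hand side equals $(1-2\varepsilon)\zeta^2(1-\zeta)^2V(\zeta)$, where $V$ belongs to the new model. Theorem \ref{t:core} therefore applies and proves mutual contiguity.

\textit{Step 4: estimators.} Suppose the maximum in \eqref{e:impossible} tends to zero along a subsequence. Along it, the probability of $\{\widetilde p_1\ne p_1\}$ tends to zero under $\overline\bbP_{p_1,p_2}$ and to one under $\overline\bbP_{p_1+1,p_2-1}$. This contradicts contiguity.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c:general}]
The preceding proof used fBm only through Lemma \ref{l:szego}. For $c<c_*$, diagonalize $\Gamma_1$ and $\Gamma_2$ simultaneously, and keep the columns with $w_t\in[1/K,K]$. For large $K$, the strict inequality in \eqref{e:gram} persists. The proof of Theorem \ref{t:main}$(i)$ then applies with one deterministic $u\in\mathcal U$ and no pilot estimates.
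\end{proof}

\section{Results from random matrix theory}\label{s:tools}

Let $\sigma_s$ denote the semicircle law of variance $s$, and let $\boxplus$ denote free additive convolution.

\begin{theorem}[Bandeira, Boedihardjo and van Handel 2023, Section 2]\label{t:BBvH}
Let $\mathbf X=A_0+\sum_\alpha g_\alpha A_\alpha$ be a $d\times d$ symmetric Gaussian matrix whose entries on and above the diagonal are independent, with variances at most $K/d$. Its free model is $A_0\otimes1+\sum_\alpha A_\alpha\otimes s_\alpha$, where $(s_\alpha)$ is a free semicircular family. Let $\rho$ be the spectral distribution of the free model, so that $\supp\rho$ is its spectrum. Then, uniformly in $A_0$, w.h.p.\ every eigenvalue of $\mathbf X$ lies within $d^{-1/5}$ of $\supp\rho$. Moreover, for smooth compactly supported $f$,
\[
\Big|\bbE\,\frac1d\tr f(\mathbf X)-\int f\,d\rho\Big|\le\frac{C_K}d\sum_{k=0}^6\|f^{(k)}\|_{L^1}.
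\]
\end{theorem}

If $A_0$ is diagonal with spectral distribution $\mu$ and all the variances equal $s/d$, then $\rho=\mu\boxplus\sigma_s$.

\begin{theorem}[Biane 1997]\label{t:biane}
For a probability measure $\mu$ and $s>0$, let
\[
b(e)=\inf\Big\{b\ge0:\int\frac{\mu(dx)}{(x-e)^2+b^2}\le\frac1s\Big\},\qquad
\psi(e)=e+s\int\frac{(e-x)\,\mu(dx)}{(x-e)^2+b(e)^2}.
\]
Then $\psi$ is an increasing homeomorphism of $\bbR$, and $b$ is smooth where it is positive. The measure $\mu\boxplus\sigma_s$ has density $b(e)/(\pi s)\le1/(\pi\sqrt s)$ at $\psi(e)$.
\end{theorem}

\begin{theorem}[Anderson, Guionnet and Zeitouni 2010, Section 4.3]
For $x_1(0)<\dots<x_p(0)$ and independent Brownian motions $\beta_i$, the system
\begin{equation}\label{e:DBM}
dx_i=\sqrt{2/p}\,d\beta_i+\frac1p\sum_{i'\ne i}\frac{ds}{x_i-x_{i'}}
\end{equation}
has a unique strong solution, and its coordinates never collide. The vector $x(s)$ is distributed as the ordered spectrum of $\diag x(0)+\sqrt s\,\mathbf B$, where $\mathbf B$ is a GOE matrix.
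\end{theorem}

\begin{theorem}[a case of Shlyakhtenko 1996]\label{t:dyson}
Let $\mathcal Q$ be finite. For each $l$, average the spectral measures of $\mathbf A_s$ at the coordinate vectors of class $l$. This average converges weakly, in probability, to a deterministic compactly supported probability measure $\mu_{s,l}$. The functions $m_l(e)=\int(x-e)^{-1}\mu_{s,l}(dx)$ satisfy \eqref{e:dyson} for $\operatorname{Im}e>0$.
\end{theorem}

In its general form, the last result says that a Gaussian matrix with a block-constant variance profile $\Sigma$ converges, jointly with the block projections, to an operator-valued semicircular element. The limiting block resolvent of $\diag(a)+\Xi$ then solves $m_i\{a_i-(\Sigma m)_i\}=1$ when all $\operatorname{Im}a_i<0$. To obtain the form stated, apply this to \eqref{e:lin} with $i\eta$ subtracted from the lower corner. Let $\eta\downarrow0$, noting that the inverse stays bounded by the Schur complement formula, and eliminate the column variables.

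\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Abry, P., Didier, G. and Li, H. (2019), Two-step wavelet-based estimation for Gaussian mixed fractional processes, \textit{Stat. Inference Stoch. Process.} 22.
\item Abry, P., Didier, G., Orejola, O. and Wendt, H. (2024), On the empirical spectral distribution of large wavelet random matrices based on mixed-Gaussian fractional measurements in moderately high dimensions, arXiv:2401.02815.
\item Abry, P., Didier, G., Orejola, O. and Wendt, H. (2025), A spectral clustering-type algorithm for the consistent estimation of the Hurst distribution in moderately high dimensions, arXiv:2501.18115.
\item Alt, J., Erd\H os, L., Kr\"uger, T. and Schr\"oder, D. (2020), Correlated random matrices: band rigidity and edge universality, \textit{Ann. Probab.} 48.
\item Anderson, G. W., Guionnet, A. and Zeitouni, O. (2010), \textit{An Introduction to Random Matrices}, Cambridge University Press.
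\item Bai, Z. D. and Silverstein, J. W. (1999), Exact separation of eigenvalues of large dimensional sample covariance matrices, \textit{Ann. Probab.} 27.
\item Bandeira, A. S., Boedihardjo, M. T. and van Handel, R. (2023), Matrix concentration inequalities and free probability, \textit{Invent. Math.} 234.
\item Banerjee, D. and Ma, Z. (2018), Asymptotic normality and analysis of variance of log-likelihood ratios in spiked random matrix models, arXiv:1804.00567.
\item Biane, P. (1997), On the free convolution with a semi-circular distribution, \textit{Indiana Univ. Math. J.} 46.
\item Borodin, A. and P\'ech\'e, S. (2008), Airy kernel with two sets of parameters in directed percolation and random matrix theory, \textit{J. Stat. Phys.} 132.
\item Bourgade, P., Erd\H os, L., Yau, H.-T. and Yin, J. (2016), Fixed energy universality for generalized Wigner matrices, \textit{Comm. Pure Appl. Math.} 69.
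\item Bykhovskaya, A. and Gorin, V. (2022), Cointegration in large VARs, \textit{Ann. Statist.} 50.
\item Chen, W. W. and Hurvich, C. M. (2006), Semiparametric estimation of fractional cointegrating subspaces, \textit{Ann. Statist.} 34.
\item Dobriban, E. (2017), Sharp detection in PCA under correlations: all eigenvalues matter, \textit{Ann. Statist.} 45.
\item Erd\H os, L. and Yau, H.-T. (2015), Gap universality of generalized Wigner and $\beta$-ensembles, \textit{J. Eur. Math. Soc.} 17.
\item Lehner, F. (1999), Computing norms of free operators with matrix coefficients, \textit{Amer. J. Math.} 121.
\item Lelarge, M. and Miolane, L. (2019), Fundamental limits of symmetric low-rank matrix estimation, \textit{Probab. Theory Related Fields} 173.
\item Namdari, J., Aue, A. and Paul, D. (2025), Spectral estimation for high-dimensional linear processes, arXiv:2504.10257.
\item Onatski, A., Moreira, M. J. and Hallin, M. (2013), Asymptotic power of sphericity tests for high-dimensional data, \textit{Ann. Statist.} 41.
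\item Onatski, A. and Wang, C. (2018), Alternative asymptotics for cointegration tests in large VARs, \textit{Econometrica} 86.
\item Robinson, P. M. and Yajima, Y. (2002), Determination of cointegrating rank in fractional systems, \textit{J. Econometrics} 106.
\item Shlyakhtenko, D. (1996), Random Gaussian band matrices and freeness with amalgamation, \textit{Int. Math. Res. Not.} 1996(20).
\item Silverstein, J. W. and Choi, S.-I. (1995), Analysis of the limiting spectral distribution of large dimensional random matrices, \textit{J. Multivariate Anal.} 54.
\item Sion, M. (1958), On general minimax theorems, \textit{Pacific J. Math.} 8.
\item Tyrtyshnikov, E. E. and Zamarashkin, N. L. (1998), Spectra of multilevel Toeplitz matrices: advanced theory via simple matrix relationships, \textit{Linear Algebra Appl.} 270.
\item Zhang, R., Robinson, P. and Yao, Q. (2019), Identifying cointegration by eigenanalysis, \textit{J. Amer. Statist. Assoc.} 114.
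\end{list}}

\end{document}
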